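# A Binomial Proof of the Sure Screening Bound for the Survival Impact Index

Claude

*Autonomous unpublished manuscript*

## Summary

The survival impact index (SII) of Li, Zheng, Peng and Huang (2016) screens ultrahigh-dimensional covariates against a censored lifetime. Its sure screening property rests on an exponential bound for the estimation error, of which we give a short elementary proof. We show that, on the event that at least $r$ subjects remain under observation, the Kaplan–Meier estimator is the conditional expectation of a binomial proportion based on $r$ trials. Jensen's inequality then transfers Hoeffding's binomial bound to the index. Assume independent censoring in the whole sample and in each stratum, and at-risk probabilities of at least $\lambda>0$ on the integration region. We prove that the largest of the $p$ estimation errors reaches $\varepsilon$ with probability at most $3p\exp(-n\lambda\varepsilon^2/8)$, for all $n$ and $\varepsilon>0$. The original statement has no factor $p$. We recover it for large $n$ when $p$ is fixed or $n\varepsilon^2$ dominates $\log p$, and show that it cannot hold uniformly in both $p$ and $\varepsilon$. The screening corollaries and the limit distribution of the index are also derived.

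**Keywords:** Kaplan–Meier estimator; Binomial thinning; Jensen's inequality; Model-free screening; Sure independence screening

## 1. Introduction

This paper concerns the theory of marginal screening for censored lifetimes. In a gene expression study, thousands of markers are ranked by an estimated measure of association, and only the leading ones are analyzed further. Such a ranking is reliable when all the estimates are accurate at once, which calls for an exponential error bound (Fan and Lv, 2008).

Li et al. (2016) proposed ranking by the survival impact index (SII), an integrated absolute difference between stratified and unstratified survival curves. Their main result, Theorem 2, is an exponential bound for its Kaplan–Meier (KM) estimate. The tools set up in their Appendix are a partition of the covariate range into at most $6/\varepsilon$ cells and the uniform exponential inequality of Földes and Rejtő (1981). We refer throughout to their author manuscript, which does not contain the rest of that proof. We have not consulted its web supplement.

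Other approaches also depend on substantial results about the KM estimator. For example, Hong et al. (2018) justified a related screener through an inequality of Dabrowska (1989). Goldberg (2019) derived Hoeffding-type bounds from the Dvoretzky–Kiefer–Wolfowitz-type inequality of Bitouzé et al. (1999). More recently, Cui and Papanicolaou (2026) proved a sub-Gaussian bound at a fixed time for absolutely continuous lifetimes. They combined a martingale tail bound for the Nelson–Aalen estimator with a comparison of the KM product and an exponential.

Our proof of the exponential bound is simpler in three respects. First, it imports no result about censored data, because a sampling experiment reduces the KM estimator to one binomial variable. Secondly, the reduction is an identity, so there is no hazard function, linearization or remainder, and ties need no separate treatment. Thirdly, SII is an average, so bounds at single points suffice and no partition or supremum is needed. The proof consists of Lemma 1 and two applications of Jensen's inequality.

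Several ingredients have precedents. Writing the estimator as a product of proportions over intervals free of censoring goes back to Kaplan and Meier (1958). Letting subjects at risk stand in for censored ones underlies Efron's (1967) redistribution algorithm and the risk set imputation of Taylor et al. (2002). Imputation can use one subject several times, whereas we subsample without replacement and so obtain an exactly binomial law. We have not found this representation in the literature. The use of Jensen's inequality to pass exponential bounds to averages and conditional expectations follows Hoeffding (1963, Sections 5 and 6).

Section 2 recalls the index and its limit distribution. Section 3 states the main theorem and its corollaries, numbered as in Li et al. (2016). Section 4 gives an example on the role of the dimension, and Section 5 concludes. The theorems and corollaries are proved in the Appendix.

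## 2. Survival impact index

Let $(T_i,C_i,X_{1i},\dots,X_{pi})$, $i=1,\dots,n$, be independent copies of a failure time $T$, a censoring time $C$ and covariates $X_1,\dots,X_p$. The data are the covariates, $Y_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$.

Write $S_j(t;x)=\Pr(T>t\mid X_j>x)$. Its KM estimator is

$$
\hat S_j(t;x)=\prod_{u\le t}\left(1-\frac{\#\{i:Y_i=u,\ \delta_i=1,\ X_{ji}>x\}}{\#\{i:Y_i\ge u,\ X_{ji}>x\}}\right),
$$

where $u$ runs over the observed failure times in the stratum $X_j>x$. The value $x=-\infty$ gives the whole sample. As in Li et al. (2016), we assume random censoring throughout: $T$ and $C$ are independent given $X_j>x$, for every $j$ and every $x\in\mathscr X\cup\{-\infty\}$. Here $\mathscr T\times\mathscr X$ is the region of times and covariate values of interest.

Let $W_\xi\ge0$ be a fixed weight such that $d\mu=W_\xi(t,x)\,dx\,dt$ is a probability measure on this region. Put

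$$
\Delta_j(t,x)=S_j(t;x)-S_j(t;-\infty),
$$

and define $\hat\Delta_j$ in the same way from $\hat S_j$. The index and its estimate are

$$
\xi_j=\int|\Delta_j|\,d\mu,\qquad \hat\xi_j=\int|\hat\Delta_j|\,d\mu .
$$

Both lie in $[0,1]$. We use the positivity condition

$$
\Pr(Y>t,\ X_j>x)\ge\lambda>0\quad\text{for all }(t,x)\in\mathscr T\times\mathscr X. \tag{1}
$$

**Theorem 1.** *Fix $j$ and assume (1). Then $\hat\xi_j\to\xi_j$ in probability, and*

$$
\sqrt n(\hat\xi_j-\xi_j)\xrightarrow{d}\int_{\Delta_j=0}|\mathbb X_j|\,d\mu+\int_{\Delta_j\ne0}\operatorname{sgn}(\Delta_j)\,\mathbb X_j\,d\mu, \tag{2}
$$

*where $\mathbb X_j$ is the centered Gaussian process in (10).*

If $\xi_j=0$, only the first integral remains, which is case (a) of the original theorem. If $\mu(\Delta_j=0)=0$, only the second remains. This includes case (b), where $|\Delta_j|$ is bounded away from zero almost everywhere. The original statement does not list (1), although its influence functions divide by these probabilities.

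The right side of (2) is the known directional derivative of the $L^1$ norm; see, for example, Bastian et al. (2023). Theorem 1 is included for completeness and is not used in the screening results.

## 3. Variable screening

The target of screening is $\mathcal M_*=\{j:\xi_j>0\}$. For a threshold $\nu_n>0$, the selected set is $\hat{\mathcal M}=\{j:\hat\xi_j\ge\nu_n\}$. We work under the conditions of Li et al. (2016).

**(C1)** Inequality (1) holds with the same $\lambda$ for all $1\le j\le p$.

**(C2)** There are constants $0<c<1$, $c_0>0$ and $0\le\alpha<(1-c)/2$ such that $p=O(\exp(n^c))$ and $\xi_j>c_0n^{-\alpha}$ for all $j\in\mathcal M_*$.

Their version of (C1) also names lower bounds $\gamma$ for $\Pr(Y>t)$ and $\tau$ for $\Pr(X_j>x)$. Both probabilities are at least $\lambda$, so we need only this one constant.

**Theorem 2.** *Under (C1), for every $n\ge1$, $\varepsilon>0$ and nonempty $J\subset\{1,\dots,p\}$,*

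$$
\Pr\Big(\max_{j\in J}|\hat\xi_j-\xi_j|\ge\varepsilon\Big)\le3|J|\exp(-n\lambda\varepsilon^2/8). \tag{3}
$$

For comparison, the original bound is

$$
\Pr\Big(\max_{1\le j\le p}|\hat\xi_j-\xi_j|>\varepsilon\Big)\le c_3\exp(-nc_4\varepsilon^2-c_5\log\varepsilon), \tag{4}
$$

for $24/(n\tau\gamma^4)<\varepsilon<1$ and sufficiently large $n$, with constants depending only on $\tau,\gamma,\lambda$. Take $(c_3,c_4,c_5)=(3,\lambda/16,1)$. With $|J|=p$, the ratio of the right side of (3) to that of (4) is

$$
p\,\varepsilon\exp(-n\lambda\varepsilon^2/16)\le p\{8/(en\lambda)\}^{1/2}.
$$

Hence (3) gives (4) exactly as printed whenever

$$
n\ge3p^2/\lambda\qquad\text{or}\qquad n\varepsilon^2\ge16\lambda^{-1}\log p .
$$

For large $n$, the first case covers any fixed $p$, uniformly in $\varepsilon$. The second covers the ultrahigh dimensions of (C2), for any fixed $\varepsilon$ and also for all $\varepsilon\ge bn^{-\alpha}$ with $b>0$ fixed. In every case, (3) gives (4) with an additional factor $p$. Section 4 shows that without such a factor, (4) cannot hold uniformly in both $p$ and $\varepsilon$.

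**Corollary 1** (Sure screening property). *Under (C1) and (C2), let $\nu_n=bn^{-\alpha}$ with $0<b<c_0$. Then*

$$
\Pr(\mathcal M_*\subset\hat{\mathcal M})\ge1-3|\mathcal M_*|\exp\{-\lambda(c_0-b)^2n^{1-2\alpha}/8\}\longrightarrow1 .
$$

The same inequality controls the noise variables.

**Corollary 2** (False positive control). *Under (C1),*

$$
\Pr(\hat{\mathcal M}\subset\mathcal M_*)\ge1-3p\exp(-n\lambda\nu_n^2/8).
$$

*The right side is at least $1-3n^{-1/2}$ if $\nu_n^2\ge8(\log p+\tfrac12\log n)/(n\lambda)$.*

With the constants chosen above, these statements imply both original corollaries. The second excludes all false positives, whereas the original bounds their number by $n^c$.

## 4. Example: the role of the dimension

Let there be no censoring, and let $T,X_1,\dots,X_p$ be independent and uniform on $[0,1]\cup[2,3]$. Take $\mathscr T=\mathscr X=[1,2]$ and $W_\xi=1$. Then every $\xi_j$ is zero, and (C1) holds with $\lambda=1/4$. Set $p=\lfloor\exp(n^c)\rfloor$ and $\varepsilon_n=n^{-1/2}\log n$. For large $n$, this $\varepsilon_n$ lies in the range allowed in (4).

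The number $m=\#\{i:T_i>2\}$ lies in $[n/3,2n/3]$ with probability tending to one. Condition on failure times for which it does. Let $U_j$ and $V_j$ count the subjects with $X_{ji}>2$ among these $m$ subjects and among the other $n-m$, respectively. All these counts are independent binomial variables with success probability $1/2$.

If $U_j=\lceil m/2+4\sqrt n\log n\rceil$ and $V_j\le(n-m)/2$, then

$$
\hat\xi_j=\frac{U_j}{U_j+V_j}-\frac mn=\frac{(n-m)U_j-mV_j}{n(U_j+V_j)}\ge\frac43\,\varepsilon_n .
$$

By Stirling's formula, this event has probability at least $\exp\{-O(\log^2n)\}$, uniformly in $m$. It therefore occurs for some $j\le p$ with probability tending to one. At $\varepsilon=\varepsilon_n$, the left side of (4) thus tends to one, while the right side tends to zero for any positive constants.

## 5. Discussion

The proof shows that censoring affects the exponential bound only through the number of subjects who remain under observation. It uses no property of $\mu$ except that it is a nonrandom probability measure. Theorem 2 therefore also holds for indices based on finitely many landmark times and cut points.

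The argument controls integrated errors and does not give a simultaneous confidence band for a survival curve. Weights estimated from the same sample, as in the index of Chen et al. (2023), would need an additional step. Dependent censoring is outside its scope.

## Appendix

Write $E(Z;A)$ for $E\{Z\,I(A)\}$. We use Hoeffding's (1963) bound: if $B\sim\mathrm{Bin}(r,q)$ and $\theta>0$, then

$$
E\,e^{\theta|B/r-q|}\le E\,e^{\theta(B/r-q)}+E\,e^{-\theta(B/r-q)}\le2e^{\theta^2/(8r)}. \tag{5}
$$

It holds because the second derivative of $v\mapsto\log(1-q+qe^v)$ is at most $1/4$.

**Lemma 1.** *Let $T_1,\dots,T_m$ be independent with common survival function $S$. Censor them at nonrandom times $C_1,\dots,C_m$, and let $\hat S$ be the KM estimator. Fix $t$ with $S(t)>0$ and an integer $r\ge1$. Let $H$ be the event that at least $r$ of the $Y_i$ exceed $t$. Using auxiliary randomization, one can construct $B\sim\mathrm{Bin}(r,S(t))$ such that*

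$$
E(B/r\mid T_1,\dots,T_m)=\hat S(t)\quad\text{on }H .
$$

*Proof.* Let $-\infty=s_0<s_1<\dots<s_K=t$, where $s_1,\dots,s_{K-1}$ are the distinct values of the $C_i$ below $t$. Put

$$
I_k=\{i:Y_i>s_{k-1}\},\qquad q_k=S(s_k)/S(s_{k-1}).
$$

Every $i\in I_k$ has $C_i\ge s_k$. The KM factor at a failure time $u\in(s_{k-1},s_k]$ is therefore $\#\{i\in I_k:T_i>u\}/\#\{i\in I_k:T_i\ge u\}$. On $H$, these factors telescope to $\hat q_k$, the proportion of $I_k$ with $T_i>s_k$. Thus

$$
S(t)=q_1\cdots q_K,\qquad \hat S(t)=\hat q_1\cdots\hat q_K\ \text{ on }H .
$$

Start with $B_0=r$. In round $k=1,\dots,K$, draw $B_{k-1}$ subjects from $I_k$ uniformly without replacement, and let $B_k$ be the number of them with $T_i>s_k$. If $I_k$ has fewer than $B_{k-1}$ members, instead let $B_k$ be the number of heads in $B_{k-1}$ fresh coin tosses with head probability $q_k$. Set $B=B_K$.

To find the law of $B$, condition on the indicators $I(T_i>s_l)$ for all $i$ and $l<k$, on the earlier rounds, and on the subjects drawn in round $k$. All this reveals about the lifetimes of the drawn subjects is that they exceed $s_{k-1}$. These subjects therefore survive past $s_k$ independently, each with probability $q_k$. So $B_k$ is conditionally $\mathrm{Bin}(B_{k-1},q_k)$, whether subjects or coins are used. Thinning a binomial count multiplies its success probability by the retention probability, so $B\sim\mathrm{Bin}(r,q_1\cdots q_K)$.

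To find the conditional mean, fix $T_1,\dots,T_m$ such that $H$ holds. Then $|I_k|\ge r\ge B_{k-1}$, and no coins are used. A uniform sample of size $B_{k-1}$ from $I_k$ contains $\hat q_kB_{k-1}$ survivors on average. Iterating gives $E(B\mid T_1,\dots,T_m)=r\,\hat q_1\cdots\hat q_K$. ∎

### Proof of Theorem 2

By the union bound, it suffices to treat one $j$. We may assume $\varepsilon\le1$.

Let $N$ count the subjects with $Y_i>t$ and $X_{ji}>x$ for all $(t,x)\in\mathscr T\times\mathscr X$. Letting $(t,x)$ increase to the upper corner of the region in (1) shows that each subject is counted with probability at least $\lambda$. Put $r=\lceil n\lambda/2\rceil$ and $A=\{N\ge r\}$. By Markov's inequality,

$$
\Pr(A^c)\le2^{n\lambda/2}E\,2^{-N}\le2^{n\lambda/2}(1-\lambda/2)^n\le(2/e)^{n\lambda/2}\le e^{-n\lambda/8}. \tag{6}
$$

Fix $t\in\mathscr T$ and $x\in\mathscr X\cup\{-\infty\}$. Write $q=S_j(t;x)$ and $D(t,x)=\hat S_j(t;x)-q$. Condition on which subjects have $X_{ji}>x$ and on their censoring times. By random censoring, their failure times are then independent with survival function $S_j(\cdot\,;x)$. Lemma 1 applies to them, and $A\subset H$. For every convex $\varphi\ge0$, the conditional Jensen inequality gives

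$$
E[\varphi\{D(t,x)\};A]\le E\,\varphi(B/r-q),\qquad B\sim\mathrm{Bin}(r,q). \tag{7}
$$

The right side does not depend on the conditioning, so (7) also holds unconditionally.

Let $\bar\mu$ be the average of $\mu$ and its image under $(t,x)\mapsto(t,-\infty)$. This is a probability measure, and the triangle inequality gives $|\hat\xi_j-\xi_j|/2\le\int|D|\,d\bar\mu$. By Jensen's inequality, (7) and (5),

$$
E\big(e^{\theta|\hat\xi_j-\xi_j|/2};A\big)\le\int E\big(e^{\theta|D|};A\big)\,d\bar\mu\le2e^{\theta^2/(8r)} .
$$

Markov's inequality with $\theta=2r\varepsilon$, together with (6), yields

$$
\Pr(|\hat\xi_j-\xi_j|\ge\varepsilon)\le2e^{-r\varepsilon^2/2}+e^{-n\lambda/8}\le3e^{-n\lambda\varepsilon^2/8}.
$$

This proves the main theorem. ∎

### Proofs of Corollaries 1 and 2

If $j\in\mathcal M_*$ is missed, then $|\hat\xi_j-\xi_j|>(c_0-b)n^{-\alpha}$. Apply (3) with $J=\mathcal M_*$. The error probability tends to zero because $|\mathcal M_*|\le p$ and $c<1-2\alpha$.

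If $j\notin\mathcal M_*$ is selected, then $|\hat\xi_j-\xi_j|\ge\nu_n$. Apply (3) to the complement of $\mathcal M_*$. ∎

### Proof of Theorem 1

Consistency follows from Theorem 2 applied to the single covariate $X_j$. Keep $A$, $r$, $D$ and $\bar\mu$ from its proof. For the moment fix $t\in\mathscr T$ and $x\in\mathscr X\cup\{-\infty\}$. Write $S$, $\hat S$ and $\Lambda$ for the survival function, KM estimator and cumulative hazard of this stratum. Define

$$
R_i(u)=I(Y_i\ge u,\,X_{ji}>x),\qquad M_i(u)=I(Y_i\le u,\,\delta_i=1,\,X_{ji}>x)-\int_0^uR_i\,d\Lambda,
$$

and let $\bar R=n^{-1}\sum_iR_i$, $\pi=ER_1$ and $M=n^{-1/2}\sum_iM_i$. By (1), both $\pi$ and $S$ are at least $\lambda$ on $[0,t]$, and so $\Lambda(t)\le1/\lambda$.

We use two textbook facts (Gill, 1980; Fleming and Harrington, 1991, Chapters 2 and 3). For bounded predictable $h$, the integral $\int_0^th\,dM$ has mean zero and satisfies

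$$
E\Big(\int_0^th\,dM\Big)^2\le\int_0^tE(h^2)\,d\Lambda. \tag{8}
$$

Also, whenever $\bar R(t)>0$,

$$
\sqrt n\,D(t,x)=-\int_0^t\frac{S(t)}{S(u)}\,\frac{\hat S(u-)}{\bar R(u)}\,dM(u). \tag{9}
$$

The influence functions

$$
\psi_i(t,x)=-\int_0^t\frac{S(t)}{S(u)}\,\frac{S(u-)}{\pi(u)}\,dM_i(u)
$$

are i.i.d., centered and bounded uniformly in $(t,x)$. Put $\rho_n=\sqrt nD-n^{-1/2}\sum_i\psi_i$. On $A$, we have $\bar R\ge\lambda/2$ throughout $[0,t]$, so (9) gives

$$
\rho_n(t,x)=-\int_0^t\frac{S(t)}{S(u)}\,h_n(u)\,dM(u),\qquad h_n(u)=\frac{\hat S(u-)}{\max\{\bar R(u),\lambda/2\}}-\frac{S(u-)}{\pi(u)} .
$$

The process $h_n$ is predictable and bounded in absolute value by $2/\lambda$.

The proof of (7) applies at every time $s\le t$. With $\varphi(z)=z^2$, it gives $E\{D(s,x)^2;A\}\le1/(4r)$. Letting $s\uparrow u$ and using (6) shows that $\hat S(u-)\to S(u-)$ in probability. With the law of large numbers for $\bar R(u)$, this gives $h_n(u)\to0$ in probability for each $u\le t$.

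By (8) and bounded convergence, $E\{\rho_n(t,x)^2;A\}$ tends to zero and never exceeds $4/\lambda^3$. Integrating against $\bar\mu$ and using (6), we obtain $\int\rho_n^2\,d\bar\mu\to0$ in probability.

In a separable Hilbert space, normalized sums of i.i.d. centered elements with finite second moment converge in law to the centered Gaussian element with the same covariance (van der Vaart and Wellner, 1996, Section 1.8). Therefore, in $L^2(\mu)$,

$$
Z_n:=\sqrt n(\hat\Delta_j-\Delta_j)=n^{-1/2}\sum_{i=1}^n\{\psi_i(t,x)-\psi_i(t,-\infty)\}+o_P(1)\xrightarrow{d}\mathbb X_j, \tag{10}
$$

where $\mathbb X_j$ is centered Gaussian with the covariance of one summand. In the continuous setting and notation of Li et al. (2016), the summand is $IC_1-IC_2$. Their displayed $IC_1+IC_2$ has a sign misprint, since the summand must vanish when the stratum is the whole population.

Finally, $\sqrt n(\hat\xi_j-\xi_j)=\Phi_n(Z_n)$, where

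$$
\Phi_n(z)=\int\big(|\sqrt n\,\Delta_j+z|-|\sqrt n\,\Delta_j|\big)\,d\mu .
$$

The integrand is dominated by $|z|$, so

$$
\Phi_n(z)\to\Phi(z):=\int_{\Delta_j=0}|z|\,d\mu+\int_{\Delta_j\ne0}\operatorname{sgn}(\Delta_j)\,z\,d\mu .
$$

Each $\Phi_n$ is 1-Lipschitz on $L^2(\mu)$, and hence $\Phi_n(z_n)\to\Phi(z)$ whenever $z_n\to z$. This is the hypothesis of the extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1). That theorem gives $\Phi_n(Z_n)\xrightarrow{d}\Phi(\mathbb X_j)$, which is (2). ∎
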